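\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremF}{Theorem F}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Selection consistency of a polynomial-time procedure for a misspecified
high-dimensional binary model and random field regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary response is regressed, with a possibly misspecified convex loss, on the
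values of a random field at $p$ arbitrary sites of $\RR^N$. The sites may be
arbitrarily close, so the correlations between predictors are not bounded away
from one. We prove that for fields of Mat\'ern type, in any dimension and of any
non-integer smoothness, the active predictors can be identified in polynomial
time at the order of signal strength required by exhaustive search. The procedure
lowers the Generalized Information Criterion by deleting one predictor or adding
a bounded number of them. With large probability the active set is the only model
at which it can stop. The constants do not depend on the sites, and measurement
errors and a bounded number of latent factors are allowed. The proof rests on a
new inequality for conditional covariances, which we derive from Fefferman's
finiteness theorem for Whitney's extension problem. In the semiparametric model
with normal predictors the true support is recovered without knowledge of the
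response function.
\end{abstract}

\section{Introduction}

Let $(X,Y)\in\RR^p\times\{0,1\}$ be a random pair, of which $n$ independent
copies are observed. The vector $X=(X_1,\ldots,X_p)^T$ has a positive definite
covariance matrix $\Sigma$, and $p$ may be much larger than $n$. For a loss $\rho$
and an affine function $f(x)=b_0+b^Tx$ let
\[
R(f)=E\rho(f(X),Y),\qquad R_n(f)=P_n\,\rho(f(X),Y),
\]
where $P_n$ denotes the sample mean. Write $f^*(x)=\beta_0^*+\beta^{*T}x$ for the
minimizer of $R$. We wish to find the set of active predictors
$s^*=\supp\beta^*$, whose size is $k\ge1$. The loss need not be a negative
log-likelihood of the data. The leading example is the semiparametric model
\begin{equation}\label{semi}
P(Y=1|X)=q(\beta^TX)
\end{equation}
with unknown $q$, in which $\beta^*$ is proportional to $\beta$ whenever $X$ has
linear regressions \citep{Brillinger,Ruud,LiDuan}.

\citet{KM} proved consistency of the following two-step procedure, called SS and
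derived from that of \citet{PM}. Predictors are ordered by their Lasso
coefficients, and the Generalized Information Criterion (GIC) is minimized along
this ordering. Their theorem assumes a restricted eigenvalue condition. In their
experiments with $\Sigma=[\varrho^{|i-j|}]$ all the methods compared deteriorate
under strong dependence, and they pose as an open problem the construction of a
modification which copes with large correlations.

The obstacle is computational. Exhaustive minimization of a criterion such as EBIC
\citep{ChenChen} examines about $p^k$ models, but it essentially requires only
that wrong models fit noticeably worse than the true one
\citep{GuoZhuFan,GaoAragam}. No polynomial-time substitute is known for general
$\Sigma$, and there is evidence that none exists \citep{KKMR24}. One therefore has
to ask which sources of strong correlation are harmless.

We answer this question for a very common source, proximity in time or space. Let
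$K_\nu$ be the Mat\'ern covariance function on $\RR^N$ with smoothness $\nu>0$. Its
spectral density is proportional to $(1+|\omega|^2)^{-\nu-N/2}$, and $K_\nu(0)=1$.
Our assumption on the predictors is the following.
\begin{itemize}
\item[(RF)] There are distinct sites $t_1,\ldots,t_p\in\RR^N$, numbers
$\varsigma_j\ge0$, a matrix $\Lambda\in\RR^{p\times r}$, a constant $A\ge1$ and a
non-integer $\nu>0$ such that $A^{-1}\Sigma^0\preceq\Sigma\preceq A\Sigma^0$, where
\[
\Sigma^0=[K_\nu(t_i-t_j)]_{i,j}+\diag(\varsigma_j^2)+\Lambda\Lambda^T .
\]
\end{itemize}
The three terms describe a random field, measurement errors and $r$ latent
factors, and the last two may be absent. Nothing is assumed about the position of
the sites. They may form clusters at many scales or lie close to curves and
surfaces, and $\Sigma$ may have any number of arbitrarily accurate sparse
near-dependencies. The matrix $[\varrho^{|i-j|}]$ corresponds to $N=1$, $\nu=1/2$
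and equidistant sites.

The main result is Theorem \ref{thmain}. It provides an integer $d=d(N,\nu,r)$ for
which the following holds. Let $\tau$ be the smallest squared error incurred in
approximating $f^*$ when one active predictor is removed and at most $d-1$ others
are admitted in its place. Start from the empty model, or from the output of SS,
and lower GIC by deleting one predictor or adding at most $d$. If the penalty $a_n$
of GIC satisfies
\[
C(\log p+k^2/n)\le a_n\le n\tau/C ,
\]
then with large probability the search reaches $s^*$ in $O(n)$ steps, and $s^*$
minimizes GIC over all $2^p$ models. The constant $C$ does not depend on the sites.
The term $k^2/n$ is not needed for normal predictors in model (\ref{semi}), and no
method can improve the order $n\tau\asymp\log p$. The search uses no knowledge of
the sites. If they are known and $r=0$, a step can be carried out in time quadratic
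in $p$, whatever the values of $N$ and $\nu$.

Earlier efficient methods for ill-conditioned designs concern the linear model and
other kinds of structure. \citet{KKMM} assume that the joint law of the predictors
and the response is walk-summable. \citet{KKMR21} show that the Lasso needs at
least of order $\sqrt p$ observations for a random walk design. They attain the
optimal prediction rate when $\Sigma^{-1}$ is supported on a known graph of bounded
treewidth. Under (RF) the matrix $\Sigma^{-1}$ is generally dense, and already a
planar grid has treewidth $\sqrt p$. \citet{KKMR24} treat latent factor models with
of order $k^2\log p$ observations. For functional predictors our problem is that of
finding points of impact. It has been solved for a fixed number of points and rough
processes on an interval \citep{Kneip,Poss}, and $l_1$ penalization has been
analysed for well separated points \citep{KoltMinsker}. We know of no previous
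polynomial-time guarantee of optimal order which is uniform over the sites of a
spatial field, even for a correctly specified linear model.

Our analysis of the search belongs to the tradition of \citet{Zhang} and
\citet{DasKempe}, who consider additions of single predictors. Examining small
groups in order to overcome cancellation of signals is the idea of
\citet{JinZhangZhang} and \citet{KeJinFan}, who need a sparse or sparsifiable Gram
matrix. The reason why bounded groups suffice under (RF) comes from analysis. The
smallest H\"older norm of a function interpolating given data is determined, up to
a constant, by subsets of the data of bounded size. This finiteness principle was
put forward by \citet{BS} and proved in general by \citet{Fefferman}. We turn it
into an inequality for Sobolev norms which is valid after conditioning on an
arbitrary set of predictors.

Section 2 defines this inequality, called the finiteness property, and collects
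auxiliary facts. Section 3 proves it under (RF). In Section 4 we show that it
excludes spurious local minima of GIC. Section 5 describes the procedure and
contains the main theorem, and Section 6 gives lower bounds. The probabilistic
estimates are proved in the Appendix.

\section{Definitions and auxiliary results}

Affine functions are given the norm
$\|f\|^2=Ef(X)^2=(Ef(X))^2+b^T\Sigma b$. A model is a subset of $\{1,\ldots,p\}$,
and $V_z$ is the space of affine functions with $\supp b\subseteq z$. We use the
following conditions, with a constant $L\ge1$.
\begin{itemize}
\item[(SG)] $E\exp(f(X)^2/L^2)\le2$ for every affine $f$ with $\|f\|\le1$.
\item[(LS)] For $y=0,1$ the function $\rho(\cdot,y)$ is non-negative and twice
differentiable, $0<\rho''\le L$, $\rho''$ is $L$-Lipschitz, and
$\rho(0,y),|\rho'(0,y)|\le L$. The minimizer $f^*$ exists and $\|f^*\|\le L$.
\end{itemize}
Condition (SG) is invariant under invertible linear maps and holds for all normal
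vectors with an absolute $L$. The requirements on $\rho$ are met by the logistic,
probit and quadratic losses. Better bounds will hold in the following case.
\begin{itemize}
\item[(G)] $X$ is normal and $P(Y=1|X)$ is a function of $\beta^{*T}X$.
\end{itemize}
For a penalty $a_n>0$ let
\[
GIC(w)=n\inf_{f\in V_w}R_n(f)+a_n|w| ,
\]
and let $\hat f_w$ be the minimizer of $R_n$ on $V_w$. We call $w$ \emph{stable} if
\begin{align*}
GIC(w)&\le GIC(\emptyset),\\
GIC(w\setminus\{j\})&\ge GIC(w)\quad\text{for all }j\in w,\\
GIC(w\cup u)&\ge GIC(w)-a_n\quad\text{whenever }|u|\le d .
\end{align*}
Every global minimizer of GIC is stable.

For $g\in\RR^p$ and $j\in z$ define
\begin{gather*}
|g|_z=(g_z^T\Sigma_{zz}^{-1}g_z)^{1/2}
=\sup\{g^Tb:\ \supp b\subseteq z,\ b^T\Sigma b\le1\},\\
\zeta_j(z)=\dist(X_j,V_{z\setminus\{j\}}).
\end{gather*}
The seminorm $|g|_z$ increases with $z$, and $|e_j|_z=1/\zeta_j(z)$ for the unit
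vector $e_j$. Our central notion is the following \emph{finiteness property} of
$\Sigma$.
\begin{itemize}
\item[]$FP(d,\kappa)$: for all disjoint models $w,v$ and all $g$ with $g_w=0$,
\[
|g|^2_{w\cup v}\le\kappa\,|v|\max_{u\subseteq v,\ |u|\le d}|g|^2_{w\cup u}.
\]
\end{itemize}
To interpret it, let $g$ be the covariance of $X$ with the least squares residual
from the model $w$. Then $|g|^2_{w\cup u}$ is the decrease in residual variance
obtained by adding $u$. The property says that some $d$ members of $v$ achieve a
fraction $1/(\kappa|v|)$ of what the whole of $v$ achieves. It is essential that
this fraction does not depend on $w$.

The \emph{margin} of $f=b_0+b^Tx$ with $s=\supp b\ne\emptyset$ is
\[
\tau(f)=\min_{j\in s}\ \min_{|u|\le d-1}b_j^2\,\zeta_j(s\cup u)^2
=\min_{j\in s}\ \min_{|u|\le d-1}\dist(f,V_{(s\cup u)\setminus\{j\}})^2 ,
\]
and $\tau=\tau(f^*)$. We put $\gamma=\kappa d^2$.

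\begin{lemma}\label{geom}
Assume $FP(d,\kappa)$.
\begin{enumerate}
\item If $v\subseteq z$ and $f=b_0+b^Tx\in V_z$, then
$\sum_{j\in v}|b_j|\zeta_j(z)\le\sqrt{\gamma|v|}\,\|f\|$.
\item If $w\subseteq z$, then at most $4\gamma|z\setminus w|$ indices $j\in w$
satisfy $\zeta_j(z)^2<\zeta_j(w)^2/2$.
\item If $f$ has support $s$ and $s\not\subseteq w$, then
$\dist(f,V_w)^2\ge\tau(f)|s\setminus w|^2/(\gamma|s\triangle w|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $g_j=\mathrm{sign}(b_j)\zeta_j(z)$ on $v$ and $g_j=0$ elsewhere. For
$u\subseteq v$ with $|u|\le d$ we have
$|g|_{(z\setminus v)\cup u}\le\sum_{j\in u}|g_j||e_j|_z\le d$. Hence
$|g|_z^2\le\gamma|v|$, and it remains to use $g^Tb\le|g|_z\|f\|$.

2. Let $v$ be the set of these indices. Let $f$ be a standard normal random element
of the orthogonal complement of $V_w$ in $V_z$, so that $E\|f\|^2=|z\setminus w|$.
The functional $f\mapsto b_j$ has norm $1/\zeta_j(z)$ on $V_z$ and $1/\zeta_j(w)$ on
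$V_w$. Thus for $j\in v$ the variable $b_j\zeta_j(z)$ is centred normal with
variance $1-\zeta_j(z)^2/\zeta_j(w)^2>1/2$. Taking expectations in part 1 gives
$|v|/\sqrt\pi\le(\gamma|v||z\setminus w|)^{1/2}$.

3. Let $g_j=\sqrt{\tau(f)}/b_j$ on $s\setminus w$ and $g_j=0$ elsewhere. For
$u\subseteq s\triangle w$ with $|u|\le d$,
\[
|g|_{(s\cap w)\cup u}\le\sum_{j\in u\cap s}\frac{|g_j|}{\zeta_j(s\cup u)}\le d ,
\]
because $|u\setminus s|\le d-1$ unless the sum is empty. Hence
$|g|^2_{s\cup w}\le\gamma|s\triangle w|$. For $f'\in V_w$ with coefficients $b'$ we
obtain $|s\setminus w|\sqrt{\tau(f)}=g^T(b-b')\le|g|_{s\cup w}\|f-f'\|$.
\end{proof}

Part 3 with $w=\emptyset$ yields
\begin{equation}\label{ktau}
k\tau\le\gamma\Var f^*(X)\le\gamma L^2 .
\end{equation}

\begin{lemma}\label{closure}
Let $\Sigma$ satisfy $FP(d,\kappa)$.
\begin{enumerate}
\item If $A^{-1}\Sigma\preceq\Sigma'\preceq A\Sigma$, then $\Sigma'$ satisfies
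$FP(d,A^2\kappa)$.
\item If $\Lambda\in\RR^{p\times r}$, then $\Sigma'=\Sigma+\Lambda\Lambda^T$
satisfies $FP((r+1)d,\kappa+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. In part 2 the seminorms of $\Sigma'$ are given by
$(|g|'_z)^2=\min_{y\in\RR^r}\{|g-\Lambda y|_z^2+|y|^2\}$. Let $v\neq\emptyset$ and
suppose that $|g|'_{w\cup u}\le1$ for all $u\subseteq v$ with $|u|\le(r+1)d$. Then
any $r+1$ of the convex sets
\[
\{y\in\RR^r:\ |g-\Lambda y|^2_{w\cup u}+|y|^2\le1\},\qquad u\subseteq v,\ |u|\le d,
\]
intersect. By Helly's theorem all of them contain a common point $y$. Put
$x=g-\Lambda y$ and $\tilde x=x-\Sigma_{\cdot w}\Sigma_{ww}^{-1}x_w$. Then
$\tilde x_w=0$, and block inversion gives $|x|_z^2=|x|_w^2+|\tilde x|_z^2$ for
$z\supseteq w$. Therefore $|x|_w^2+|y|^2\le1$ and $|\tilde x|_{w\cup u}\le1$ for all
the sets $u$ above. Applying $FP(d,\kappa)$ to $\tilde x$ we get
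$(|g|'_{w\cup v})^2\le1+\kappa|v|$.
\end{proof}

Fix $\delta\in(0,1/3]$ and put
\[
\ell=\log(p/\delta),\qquad
\lambda^2=\begin{cases}\ell/n&\text{under (G)},\\ \ell/n+k^2/n^2&\text{otherwise.}\end{cases}
\]
The score vector of the model $w$ is $g^w=P_n\,\rho'(\hat f_w(X),Y)X$. It vanishes
on $w$. Since an intercept is fitted, $|g^w|_z$ is the norm of the derivative
$DR_n(\hat f_w)$ on $V_z$. Positive constants $c,C$ may change from line to line.
Unless stated otherwise they depend only on $\rho,L,d,\kappa$.

\begin{lemma}\label{prob}
Assume (SG), (LS) and $FP(d,\kappa)$. There are constants $c_0,\mu,C$ such that if
$k\le K=\lfloor c_0n/\ell\rfloor$, then with probability at least $1-\delta$ the
following statements hold for all $z\supseteq s^*$ with $|z|\le K$.
\begin{enumerate}
\item $R_n(f+h)\le R_n(f)+DR_n(f)h+L\|h\|^2$ for $f,h\in V_z$.
\item For $w\subseteq z$ the minimizer $\hat f_w$ exists, is unique, and
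$\mu\|\hat f_w-\hat f_z\|\le|g^w|_z$.
\item $|g^{s^*}|_z\le C\lambda\sqrt{|z\setminus s^*|}$.
\item $\|\hat f_{s^*}-f^*\|^2\le C(k+\ell)/n$, and the coefficients $\hat\beta_j$ of
$\hat f_{s^*}$ satisfy $|\hat\beta_j-\beta_j^*|\le C\lambda\tau^{-1/2}|\beta_j^*|$.
\end{enumerate}
\end{lemma}

The proof is given in the Appendix.

\section{Finiteness property for random field predictors}

In this section constants depend only on $N$ and $\nu$, unless $A$ is mentioned.
Let $m=\lfloor\nu\rfloor$ and $\sigma=\nu+N/2$. Let $\cP$ be the space of
polynomials of degree at most $m$ on $\RR^N$, let $M=\dim\cP$, and let $T_xF\in\cP$
be the Taylor polynomial of $F$ at $x$.

The reproducing kernel Hilbert space of $K_\nu$ is the Sobolev space
$H^\sigma(\RR^N)$, with norm $\|\cdot\|_\sigma$. The H\"older norm $\|F\|_{C^\nu}$ is
the largest of the suprema of the derivatives of order at most $m$ and of the
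$(\nu-m)$-H\"older constants of those of order $m$. As $\nu$ is not an integer, the
Sobolev embedding and Taylor's formula give
\begin{equation}\label{taylor}
\|F\|_{C^\nu}\le C\|F\|_\sigma,\qquad
|\partial^\alpha(F-T_xF)(y)|\le C\|F\|_{C^\nu}|x-y|^{\nu-|\alpha|}\quad(|\alpha|\le m).
\end{equation}
Let $\Delta_hF=F(\cdot+h)-F$ and $J=\lceil\sigma\rceil+1$. By Plancherel's theorem
\begin{gather}
\|F\|_\sigma^2\asymp\|F\|_{L^2}^2+\int_{|h|\le1}\|\Delta_h^JF\|_{L^2}^2\,
\frac{dh}{|h|^{2\sigma+N}},\label{diffnorm}\\
\|\Delta_h^iF\|_{L^2}\le C|h|^{\min(i,\sigma)}\|F\|_\sigma\qquad(0\le i\le J).\label{diffbound}
\end{gather}
We also use the standard fact that multiplication by a function whose derivatives
of orders $0,\ldots,J$ are bounded is a bounded operator on $H^\sigma$.

By Lemma \ref{closure} it will suffice to study the case
\begin{equation}\label{basic}
\Sigma=[K_\nu(t_i-t_j)]+\diag(\varsigma_j^2).
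\end{equation}
Consider pairs $\FF=(F,\xi)\in H^\sigma\times\RR^p$ with
$\|\FF\|^2=\|F\|_\sigma^2+|\xi|^2$. We say that $\FF$ \emph{interpolates $g$ on $z$}
if $F(t_j)+\varsigma_j\xi_j=g_j$ for $j\in z$. These linear functionals of $\FF$
have Gram matrix (\ref{basic}), and therefore
\begin{equation}\label{interp}
|g|_z=\min\{\|\FF\|:\ \FF\text{ interpolates }g\text{ on }z\}.
\end{equation}
A smooth function $\phi$ acts on pairs by $\phi\FF=(\phi F,(\phi(t_j)\xi_j)_j)$.
This multiplies the $j$th interpolated value by $\phi(t_j)$. In particular zero
values are preserved, which is why the size of the conditioning set will play no
role.

We now state the result of \citet{Fefferman} in the case needed here. A set
$\Gamma\subseteq\cP$ is \emph{Whitney convex at $x$ with constant $B$} if it is
closed, convex and symmetric, and has the following property. Whenever
$0<\epsilon\le1$, $P\in\Gamma$, $Q\in\cP$ and
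\begin{equation}\label{wc}
|\partial^\alpha P(x)|\le\epsilon^{\nu-|\alpha|},\qquad
|\partial^\alpha Q(x)|\le\epsilon^{-|\alpha|}\qquad(|\alpha|\le m),
\end{equation}
we have $T_x(PQ)\in B\Gamma$.

\begin{theoremF}[generalized sharp Whitney theorem]
There is an integer $d_0=d_0(N,m)$ with the following property. Let $E\subset\RR^N$
be finite. For $x\in E$ let $P_x\in\cP$, and let $\Gamma_x$ be Whitney convex at $x$
with constant $B$. Suppose that for every $E'\subseteq E$ with $|E'|\le d_0$ there
is $F$ with $\|F\|_{C^\nu}\le1$ and $T_xF\in P_x+\Gamma_x$ for $x\in E'$. Then there
is $\Phi$ with $\|\Phi\|_{C^\nu}\le B'$ and $T_x\Phi\in P_x+B'\Gamma_x$ for all
$x\in E$, where $B'$ depends only on $B,N,m$.
\end{theoremF}

For $m=0$ this is elementary and $d_0=2$. The sets $P_x+\Gamma_x$ are then
intervals, and if $b_x$ are their right ends one takes
$\Phi(y)=\min\{1,\min_x(b_x+|y-x|^\nu)\}$.

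Theorem F produces a H\"older function, which need not belong to $H^\sigma$. The
next two lemmas lead back to the Sobolev norm.

\begin{lemma}\label{local}
Let $0<\epsilon\le1$. Let $\phi$ be smooth and supported in the ball
$B(x,C_0\epsilon)$, with $|\partial^\alpha\phi|\le C_0\epsilon^{-|\alpha|}$ for
$|\alpha|\le J$. Let $\|G\|_\sigma\le C_0$ and
$|\partial^\alpha G(x)|\le C_0\epsilon^{\nu-|\alpha|}$ for $|\alpha|\le m$. Then, with
$C$ depending also on $C_0$,
\begin{gather*}
\|\phi G\|_\sigma\le C,\qquad\|\phi G\|_{L^2}\le C\epsilon^\sigma,\\
\|\Delta_h^J(\phi G)-\phi\,\Delta_h^JG\|_{L^2}\le C|h|^{\sigma+1}/\epsilon
\qquad(|h|\le\epsilon).
\end{gather*}
\end{lemma}

\begin{proof}
Put $\tilde G(y)=\epsilon^{-\nu}G(x+\epsilon y)$ and $\tilde\phi(y)=\phi(x+\epsilon y)$.
The seminorm $\||\omega|^\sigma\hat G\|_{L^2}$ is the same for $G$ and $\tilde G$, and
(\ref{taylor}) gives $|\tilde G(y)|\le C(1+|y|)^\nu$. Take a Schwartz function $\psi$
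whose Fourier transform equals one on the unit ball. Then
$\|\tilde G-\tilde G*\psi\|_\sigma\le C$. By the growth bound, the derivatives of
$\tilde G*\psi$ up to order $J$ are bounded on every fixed ball. Hence
$\|\chi\tilde G\|_\sigma\le C$ for a fixed smooth cut-off $\chi$ equal to one on
$B(0,C_0+2J)$. It follows that $\|\tilde\phi\tilde G\|_\sigma\le C$, and rescaling
proves the first two bounds.

For $|h|\le1$ the discrete Leibniz formula gives
\[
\Delta_h^J(\tilde\phi\tilde G)-\tilde\phi\,\Delta_h^J\tilde G
=\sum_{i=1}^J\binom Ji\,\Delta_h^i\tilde\phi\cdot
\big(\Delta_h^{J-i}(\chi\tilde G)\big)(\cdot+ih).
\]
By (\ref{diffbound}) the $i$th term has $L^2$ norm at most
$C|h|^{i+\min(J-i,\sigma)}\le C|h|^{\sigma+1}$. Rescaling proves the third bound.
\end{proof}

\begin{lemma}[Gluing]\label{glue}
Assume (\ref{basic}). Let $w,v$ be disjoint and $g_w=0$. Suppose that for each
$j\in v$ a pair $\FF_j=(F_j,\xi^j)$ of norm at most one interpolates $g$ on
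$w\cup\{j\}$, and that
\begin{equation}\label{compat}
|\partial^\alpha(F_i-F_j)(t_j)|\le|t_i-t_j|^{\nu-|\alpha|}\qquad(i,j\in v,\ |\alpha|\le m).
\end{equation}
Then $|g|^2_{w\cup v}\le C|v|$.
\end{lemma}

\begin{proof}
We use a multiscale partition of unity in the manner of \citet{Whitney}, arranged so
that only $O(|v|)$ transitions between different $F_j$ occur.

\emph{Construction.} Order $E=\{t_j:j\in v\}$ so that each point is, among those
remaining, farthest from the set of its predecessors. Let $r_j$ be the distance of
$t_j$ from its predecessors, with $r_j=\infty$ for the first point. These distances
do not increase along the ordering. For $l\ge0$ let $E_l=\{t_j:r_j>2^{-l}\}$. The
sets $E_l$ increase, and each point of $E$ is within $2^{-l}$ of $E_l$.

Take a smooth $\psi\ge0$ supported in $[-1,1]^N$ whose integer translates sum to
one. For $a\in2^{-l}\mathbb Z^N$ let $\psi_{l,a}=\psi(2^l(\cdot-a))$, and let
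$\pi_l(a)$ be the index of a point of $E_l$ nearest to $a$. Call $a$ \emph{near} at
level $l$ if $\dist(a,E)\le2\sqrt N2^{-l}$. Define
\begin{align*}
U_0&=\sum_{a\text{ near}}\psi_{0,a}F_{\pi_0(a)},\\
U_l&=\sum_{a\text{ near}}\ \sum_{a'\in2^{1-l}\mathbb Z^N}
\psi_{l,a}\psi_{l-1,a'}\,(F_{\pi_l(a)}-F_{\pi_{l-1}(a')}),\qquad l\ge1 .
\end{align*}
Discard the terms in which $\psi_{l,a}\psi_{l-1,a'}\equiv0$ or the two indices
coincide, and let $n_l$ be the number of terms left in $U_l$.

\emph{Counting.} Clearly $n_0\le C|v|$. In a remaining term of level $l\ge1$ the two
sites are distinct points of $E_l$ within $C2^{-l}$ of $a$. The later of them, say
$t_j$, therefore has $2^{-l}<r_j\le C2^{-l}$. For a given $j$ this leaves boundedly
many choices of $l$, $a$ and $a'$. Hence
\begin{equation}\label{count}
\sum_{l\ge0}n_l\le C|v| ,
\end{equation}
and $F=\sum_lU_l$ is a finite sum.

\emph{Interpolation.} Collecting coefficients, write
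$U_0+\dots+U_l=\sum_{j\in v}\theta_j^lF_j$ and $F=\sum_j\theta_jF_j$. Consider the
probability vectors $\Omega_l(y)=\sum_a\psi_{l,a}(y)e_{\pi_l(a)}$, and put
$\Omega_{-1}=0$. The coefficient vector of $U_l$ at $y$ equals
$\Omega_l(y)-\Omega_{l-1}(y)$ if $\dist(y,E)\le\sqrt N2^{-l}$, and it vanishes if
$\dist(y,E)>3\sqrt N2^{-l}$. At most two levels fall under neither case, and each of
them contributes a vector of $l_1$ norm at most two. Telescoping gives
\begin{equation}\label{five}
\sum_j|\theta_j^l(y)|\le5\qquad\text{for all }l\text{ and }y .
\end{equation}
For $i\in v$ and large $l$ it also gives $\theta(t_i)=\Omega_l(t_i)=e_i$. Thus
$\FF=\sum_j\theta_j\FF_j=(F,\xi)$ interpolates $g$ on $v$. It interpolates $g$ on $w$
as well, because every $\FF_j$ has zero values there. By (\ref{five}),
$|\xi|^2\le25\sum_j|\xi^j|^2\le25|v|$.

\emph{The norm of $F$.} By (\ref{compat}), or by (\ref{taylor}) when $i=0$, each term
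of $U_i$ is a product $\phi G$ as in Lemma \ref{local}, with $\epsilon=2^{-i}$ and
$x=t_{\pi_i(a)}$. At a given level the balls $B(a,C2^{-i})$ have bounded overlap, so
\begin{equation}\label{Ul}
\|U_i\|_{L^2}\le C\sqrt{n_i}\,2^{-i\sigma}.
\end{equation}
With (\ref{count}) this gives $\|F\|_{L^2}^2\le C|v|$. Now let
$2^{-l-1}<|h|\le2^{-l}$ and decompose
\[
\Delta_h^JF=\sum_j\theta_j^l\,\Delta_h^JF_j+\sum_{i\le l}W_{i,h}+\sum_{i>l}\Delta_h^JU_i ,
\]
where $W_{i,h}$ is the sum of $\Delta_h^J(\phi G)-\phi\Delta_h^JG$ over the terms of
$U_i$. These summands are again supported in balls $B(a,C2^{-i})$, so Lemma
\ref{local} gives $\|W_{i,h}\|_{L^2}\le C\sqrt{n_i}\,2^{-l\sigma}2^{i-l}$. Using
(\ref{five}), (\ref{Ul}) and $\sigma>1/2$ we obtain
\[
\|\Delta_h^JF\|_{L^2}\le5\Big(\sum_j\|\Delta_h^JF_j\|_{L^2}^2\Big)^{1/2}
+C2^{-l\sigma}\sum_{i\ge0}2^{-|i-l|/2}\sqrt{n_i}.
\]
Insert this in (\ref{diffnorm}) and sum over $l$. Young's convolution inequality and
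(\ref{count}) give
\[
\|F\|_\sigma^2\le C|v|+C\sum_j\|F_j\|_\sigma^2+C\sum_in_i\le C|v| .
\]
The lemma now follows from (\ref{interp}).
\end{proof}

\begin{theorem}\label{thfp}
Under (RF) the matrix $\Sigma$ satisfies $FP(d,\kappa)$ with $d=(r+1)d_0(N,m)$ and
with $\kappa$ depending only on $N$, $\nu$ and $A$.
\end{theorem}

\begin{proof}
By Lemma \ref{closure} we may assume (\ref{basic}). Let $g_w=0$ and
$|g|_{w\cup u}\le1$ for all $u\subseteq v$ with $|u|\le d_0$. For each such $u$ choose
a pair $\FF^u=(F^u,\xi^u)$ of norm at most one which interpolates $g$ on $w\cup u$.
For $j\in v$ put $P_j=T_{t_j}F^{\{j\}}$ and
\[
\Gamma_j=\{T_{t_j}F:\ \|\FF\|\le1,\ \FF\text{ interpolates }0\text{ on }w\cup\{j\}\}.
\]
This set is convex and symmetric. It is compact, being a continuous linear image of
the closed unit ball of a Hilbert space in the finite-dimensional space $\cP$.

We check that $\Gamma_j$ is Whitney convex at $t_j$. Let $P=T_{t_j}F\in\Gamma_j$ and
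$Q$ satisfy (\ref{wc}). Put $\phi=Q\,\chi((\cdot-t_j)/\epsilon)$, where $\chi$ is a
fixed smooth cut-off equal to one near the origin. By Lemma \ref{local} and
$|\phi|\le C$, the pair $\phi\FF$ has norm at most $C$. It interpolates $0$ on
$w\cup\{j\}$, and $T_{t_j}(\phi F)=T_{t_j}(PQ)$. Thus $T_{t_j}(PQ)\in C\Gamma_j$, with
$C$ independent of $w$.

If $j\in u$, then $\FF^u-\FF^{\{j\}}$ interpolates $0$ on $w\cup\{j\}$, so
$T_{t_j}F^u\in P_j+2\Gamma_j$. Moreover $\|F^u\|_{C^\nu}\le C$. After division by a
constant, Theorem F applies to $E=\{t_j:j\in v\}$. It yields $\Phi$ with
$\|\Phi\|_{C^\nu}\le C$ and $T_{t_j}\Phi\in P_j+C\Gamma_j$ for all $j\in v$.

By the definitions of $P_j$ and $\Gamma_j$ there are pairs $\FF_j$ of norm at most
$C$ which interpolate $g$ on $w\cup\{j\}$ and satisfy $T_{t_j}F_j=T_{t_j}\Phi$. Since
$T_{t_i}(F_i-\Phi)=0$, (\ref{taylor}) gives
\[
|\partial^\alpha(F_i-F_j)(t_j)|=|\partial^\alpha(F_i-\Phi)(t_j)|\le C|t_i-t_j|^{\nu-|\alpha|}.
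\]
Lemma \ref{glue} now shows that $|g|^2_{w\cup v}\le C|v|$.
\end{proof}

The number $d_0$ can be large. We show next that when the sites are known, a nearly
best group can be found without enumerating $p^{d_0}$ subsets. The recursion is
modelled on that of \citet{FK}. We count real arithmetic operations, square roots,
and evaluations of $K_\nu$ and its derivatives.

\begin{proposition}\label{fast}
Assume (RF) with $r=0$ and with $\nu$, $t_j$, $\varsigma_j$ known. Given $w$ and $g$
with $g_w=0$, one can find in $O(p^2(|w|+1)^2)$ operations a set $\hat u$ such that
$|\hat u|\le(M+2)^{d_0}$ and
\[
\max_{|u|\le d_0}|g|_{w\cup u}\le CA\,|g|_{w\cup\hat u}.
\]
\end{proposition}

\begin{proof}
We may assume (\ref{basic}) and that $w$ is not the full model. All indices below
lie outside $w$. For $j\in u$, $a\in\RR$ and $P\in\cP$ let $Q_{j,u}(a,P)$ be the least
squared norm of a pair which interpolates $ag$ on $w\cup u$ and has $T_{t_j}F=P$.
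As the sites are distinct, such a pair exists for all $(a,P)$ if $\varsigma_j>0$, and
exactly when $P(t_j)=ag_j$ if $\varsigma_j=0$. So $Q_{j,u}$ is a non-negative quadratic
form on a space of dimension at most $M+1$ which does not depend on $u$. It
increases with $u$.

From any $p$ such forms one can select, in $O(p)$ operations, at most $M+1$ whose
sum dominates each of the forms up to a factor $C$. To do so, write each form as a
sum of $M+1$ squares of linear functionals, and repeatedly pick the functional
farthest from the span of those already picked. Back substitution shows that every
functional is a combination of the picked ones with coefficients at most $2^{M+1}$ in
absolute value. Select the forms containing a picked functional.

Put $u_0(j)=\{j\}$. Given the sets $u_l(i)$, apply this selection, for each $j$, to
the forms $Q_{j,\{j\}\cup u_l(i)}$ indexed by $i$. Let $u_{l+1}(j)$ be the union of
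$\{j\}$ and the selected sets $u_l(i)$. Then $|u_l(j)|\le(M+2)^l$ and
\begin{equation}\label{dominate}
Q_{j,\{j\}\cup u_l(i)}\le C\,Q_{j,u_{l+1}(j)}\qquad\text{for all }i,j .
\end{equation}
Take any $j_0$ and let $\hat u=u_{d_0}(j_0)$. Each of the $O(p^2)$ forms is obtained
from a Gram matrix which extends $\Sigma_{ww}$ by boundedly many rows and columns.
After one factorization of $\Sigma_{ww}$ it costs $O((|w|+1)^2)$ operations.

Suppose that $|g|_{w\cup\hat u}\le1$ and let $|u|\le d_0$. Take a Euclidean minimum
spanning tree of the sites of $u\cup\{j_0\}$, rooted at $j_0$. To a vertex $j$ of
depth $l$ we assign a pair $\FF_j$ of norm at most $C^l$ which interpolates $g$ on
$w\cup u_{d_0-l}(j)$. At the root we use (\ref{interp}). If $i$ is a child of $j$,
then (\ref{dominate}), evaluated at $(1,T_{t_j}F_j)$, provides such an $\FF_i$ with
the additional property $T_{t_j}F_i=T_{t_j}F_j$.

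Now take any two vertices $i,j$. Every edge of the tree path between them has length
at most $|t_i-t_j|$, so the path stays within $d_0|t_i-t_j|$ of $t_j$. Along each edge
the difference of the two functions has zero Taylor polynomial at one endpoint.
Summing (\ref{taylor}) along the path gives (\ref{compat}) up to a constant factor.
By Lemma \ref{glue}, $|g|_{w\cup u}\le C$.
\end{proof}

\section{GIC consistency of stable models for a general loss function}

The next theorem uses no property of $\Sigma$ other than $FP(d,\kappa)$. Its first
part holds without any lower bound on the coefficients.

\begin{theorem}\label{thstable}
Assume (SG), (LS) and $FP(d,\kappa)$. There are constants $C_1,C_2$ such that if
$C_1k\ell\le n$ and $a_n\ge C_1n\lambda^2$, then with probability at least $1-\delta$
every stable model $w$ satisfies
\begin{equation}\label{oracle}
|w\setminus s^*|\le C_2|s^*\setminus w|,\qquad\|\hat f_w-f^*\|^2\le C_2\,\frac{ka_n}n .
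\end{equation}
If moreover $n\tau\ge C_2a_n$, then on the same event $s^*$ is the only stable model.
In particular it is the unique minimizer of GIC over all models.
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{prob}. Let $w$ be stable and put
\[
\alpha=a_n/n,\quad z=w\cup s^*,\quad k_-=|s^*\setminus w|,\quad k_+=|w\setminus s^*|,
\quad D=\|\hat f_w-\hat f_{s^*}\| .
\]
Since $a_n|w|\le GIC(\emptyset)\le nL$, we have $|w|\le Ln/(C_1\ell)$. For large $C_1$
this gives $|z|+d\le K$, so Lemma \ref{prob} covers all the models used below.

\emph{Additions.} By part 1 of Lemma \ref{prob}, adding $u$ to $w$ lowers the minimal
empirical risk by at least $|g^w|^2_{w\cup u}/(4L)$. By stability it lowers it by at
most $(d+1)\alpha$ when $|u|\le d$. Hence
\begin{equation}\label{forward}
\max_{|u|\le d}|g^w|^2_{w\cup u}\le C\alpha ,
\end{equation}
and the finiteness property gives $|g^w|_z^2\le Ck_-\alpha$. We compare both
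$\hat f_w$ and $\hat f_{s^*}$ with $\hat f_z$. Parts 2 and 3 of Lemma \ref{prob} yield
\begin{equation}\label{Dbound}
D^2\le C(k_-\alpha+k_+\lambda^2).
\end{equation}

\emph{Deletions.} Let $\hat b$ be the coefficient vector of $\hat f_w$ and let
$j\in w$. The orthogonal projection of $\hat f_w$ on $V_{w\setminus\{j\}}$ is at
distance $|\hat b_j|\zeta_j(w)$ from $\hat f_w$, and $DR_n(\hat f_w)$ vanishes on
$V_w$. Stability and part 1 of Lemma \ref{prob} therefore give
\[
\alpha\le R_n(\hat f_{w\setminus\{j\}})-R_n(\hat f_w)\le L\hat b_j^2\zeta_j(w)^2 .
\]
Let $v=\{j\in w\setminus s^*:\ \hat b_j^2\zeta_j(z)^2\ge\alpha/(2L)\}$. By part 2 of
Lemma \ref{geom}, $|v|\ge k_+-4\gamma k_-$. On $v$ the coefficients of
$\hat f_w-\hat f_{s^*}$ equal $\hat b_j$, so part 1 of the same lemma gives
$|v|\le2L\gamma D^2/\alpha$. Together with (\ref{Dbound}) this shows that
\[
k_+\le Ck_-+Ck_+\lambda^2/\alpha\le Ck_-+Ck_+/C_1 .
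\]
For large $C_1$ we conclude that
\begin{equation}\label{final}
k_+\le Ck_-,\qquad D^2\le Ck_-\alpha .
\end{equation}
Part 4 of Lemma \ref{prob} and $(k+\ell)/n\le Ck\alpha$ now give (\ref{oracle}).

\emph{Exact recovery.} Let $\tau\ge C_2\alpha$ with $C_2$ large. By part 4 of Lemma
\ref{prob}, $|\hat\beta_j|\ge|\beta_j^*|/2$ on $s^*$, so that
$\tau(\hat f_{s^*})\ge\tau/4$. If $k_->0$, part 3 of Lemma \ref{geom} and the first
bound in (\ref{final}) give
\[
D^2\ge\frac{\tau k_-^2}{4\gamma(k_-+k_+)}\ge c\,\tau k_- .
\]
For large $C_2$ this contradicts the second bound in (\ref{final}). Hence $k_-=0$, and
then $k_+=0$. Finally, a global minimizer of GIC exists and is stable, so it equals
$s^*$.
\end{proof}

\section{Selection consistency of SSR procedure}

We append a repair stage to SS and call the result SSR (Screening, Selection and
Repair).
\begin{enumerate}
\item Take any $w$ with $GIC(w)\le GIC(\emptyset)$, for example the output of SS or
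the empty model.
\item While $GIC(w\setminus\{j\})<GIC(w)$ for some $j\in w$, delete such a $j$.
\item If $GIC(w\cup u)<GIC(w)-a_n$ for some $u$ with $|u|\le d$, add such a $u$ and
return to step 2.
\item Otherwise output $\hat s=w$.
\end{enumerate}
In the \emph{fast version}, available in the setting of Proposition \ref{fast}, step 3
examines only the set $\hat u$ computed from $w$ and $g^w$. By a fit we mean one
minimization of the convex function $R_n$ over a space $V_w$.

\begin{theorem}\label{thmain}
Assume (RF), (SG) and (LS), and let $d=(r+1)d_0(N,\lfloor\nu\rfloor)$. There is a
constant $C$, depending only on $N,\nu,r,A,\rho$ and $L$, such that if
\[
Ck\log(p/\delta)\le n,\qquad a_n\ge C\big(\log(p/\delta)+k^2/n\big),
\]
then with probability at least $1-\delta$ the following hold for both versions of SSR.
\begin{enumerate}
\item The procedure stops after $O(n/a_n)$ moves. A move requires $O(p^d)$ fits. In
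the fast version it requires $O(n)$ fits and $O(n^2p^2)$ further operations.
\item $|\hat s|\le Ck$ and $\|\hat f_{\hat s}-f^*\|^2\le Cka_n/n$.
\item If $n\tau\ge Ca_n$, then $\hat s=s^*$, and this is the unique minimizer of GIC
over all models.
\end{enumerate}
Under (G) the term $k^2/n$ may be omitted.
\end{theorem}

\begin{proof}
GIC is non-negative, starts below $nL$ and never increases. Hence all visited models
have at most $Ln/a_n$ elements, and there are at most $Ln/a_n$ additions. Each adds
boundedly many predictors, which also bounds the number of deletions. With
Proposition \ref{fast} this proves part 1.

The output of the basic version is stable, so parts 2 and 3 follow from Theorems
\ref{thfp} and \ref{thstable}. For the fast version take $C$ so large that
$|w\cup\hat u\cup s^*|\le K$ throughout the run. At termination part 1 of Lemma
\ref{prob} gives $|g^w|^2_{w\cup\hat u}\le4L(|\hat u|+1)a_n/n$, and Proposition
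\ref{fast} turns this into (\ref{forward}). Stability under additions entered the
proof of Theorem \ref{thstable} only through (\ref{forward}), so the same conclusions
hold.
\end{proof}

We return to the semiparametric model. In the next statement $p$, $k$, the sites and
the law of $(X,Y)$ may vary with $n$, while $N,\nu,r,A,\rho,L$ stay fixed.

\begin{corollary}
Assume (RF), (SG), (LS) and (\ref{semi}). Suppose that $E(X|\beta^TX)$ is an affine
function of $\beta^TX$, that $\Cov(Y,\beta^TX)\ne0$, and that
$\rho'(t,0)\ne\rho'(t,1)$ for all $t$. Let $a_n=C\log(np)$ with $C$ large enough. If
\[
n\tau/\log(np)\to\infty ,
\]
and either $X$ is normal or $k^2\le n\log(np)$, then $P(\hat s=\supp\beta)\to1$.
\end{corollary}

\begin{proof}
We recall the argument of \citet{LiDuan}. Since $X$ and $Y$ are conditionally
independent given $\beta^TX$, Jensen's inequality shows that the affine function
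$E(f^*(X)|\beta^TX)$ has risk at most $R(f^*)$. The minimizer is unique by strict
convexity, so $\beta^*=\eta\beta$ for some $\eta$. If $\eta=0$, the equation
$DR(f^*)=0$ gives
$(\rho'(\beta_0^*,1)-\rho'(\beta_0^*,0))\Cov(Y,\beta^TX)=0$, which is excluded. Thus
$s^*=\supp\beta$, and (G) holds when $X$ is normal. By (\ref{ktau}),
$k\log(np)=o(n)$. Apply Theorem \ref{thmain} with $\delta=1/n$.
\end{proof}

\begin{remark}\label{explicit}
Let $h_j=\min\{1,\min_{i\ne j}|t_i-t_j|\}$. In (\ref{interp}) the vector $e_j$ is
interpolated by a bump of width $h_j$, whose norm is at most $Ch_j^{-\nu}$. If
$\varsigma_j>0$, it is also interpolated by the pair $(0,e_j/\varsigma_j)$. Latent
factors can only increase $\zeta_j$. Hence under (RF)
\[
\tau\ge c\min_{j\in s^*}\beta_j^{*2}(h_j^{2\nu}+\varsigma_j^2).
\]
No separation between the active sites is required beyond this.
\end{remark}

\begin{remark}
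For $\Sigma=[\varrho^{|i-j|}]$ with $0<|\varrho|<1$ take $t_j=j\log(1/|\varrho|)$,
changing the sign of every second predictor if $\varrho<0$. Then $d=2$ and the
constants do not depend on $\varrho$. For normal predictors in model (\ref{semi}) it
suffices that $n(1-|\varrho|)\min_{j\in s^*}\beta_j^{*2}\ge C\log(p/\delta)$. This
covers model M2 of \citet{KM} at all correlations. Their theorem needs
$k\log p=o(a_n)$ and coefficients of larger order than $k\sqrt{\log p/n}$. On the
other hand, it allows non-smooth losses and assumes only that the individual
coordinates of $X$ are subgaussian. The cubic predictors of their model M1 are
covered by neither result.
\end{remark}

\section{Lower bounds}

In this section $X$ is centred normal with $\Sigma=[K_\nu(t_i-t_j)]$, and constants
depend only on $N$ and $\nu$. The first result shows that the order of the condition
on $\tau$ is optimal at every resolution, even for a correctly specified model and
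unlimited computation.

\begin{proposition}
Let the sites form the grid $h\{1,\ldots,p_0\}^N$, where $0<h\le1$, $p_0\ge m+2$ and
$p=p_0^N>2m+4$. For $0<t\le c$ and any selection rule $\hat s$ there is a logistic
model with $k=m+2$, $\|f^*\|\le1$ and $\tau\ge t$ in which
\[
P(\hat s\ne s^*)\ge1-\frac{Cnt+\log2}{\log(p/(2m+4))}.
\]
\end{proposition}

\begin{proof}
The grid contains at least $p/(2m+4)$ disjoint runs of $m+2$ consecutive sites in the
direction of the first axis. For the $i$th run let $f_i$ be $b$ times the difference
of order $m+1$ of its predictors. This difference annihilates $\cP$, so
(\ref{taylor}) and the reproducing property give $\|f_i\|^2\le Cb^2h^{2\nu}$. By Remark
\ref{explicit}, $\tau(f_i)\ge cb^2h^{2\nu}$. Choose $b$ so that the last bound equals
$t$. The Kullback--Leibler divergence of the sample under $f^*=f_i$ from the sample
under $f^*=0$ is at most $n\|f_i\|^2/8\le Cnt$. Fano's inequality completes the proof.
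\end{proof}

The second result shows that the groups must grow with the smoothness, and for
$\nu>1$ also with the dimension. Single predictors never suffice, and pairs do not
suffice when $\nu>1$.

\begin{proposition}
If $d\le M=\binom{N+m}{m}$, then there is no $\kappa$ such that $FP(d,\kappa)$ holds
for all configurations of sites.
\end{proposition}

\begin{proof}
Fix generic points $y_1,\ldots,y_{M+1}$, so that polynomials in $\cP$ interpolate
arbitrary values on any $M$ of them. There are non-zero $c_j$ with
$\sum_jc_jP(y_j)=0$ for all $P\in\cP$. Let $t_j=\epsilon y_j$,
$z=\{1,\ldots,M+1\}$ and $g=e_1$. On a set $u$ with $|u|\le M$ the vector $g$ is
interpolated by $\chi\,P(\cdot/\epsilon)$, where the cut-off $\chi$ and $P\in\cP$ do not
depend on $\epsilon\le1$. Hence $|g|_u\le C\epsilon^{-m}$. If $F$ interpolates $g$ on
$z$, then by (\ref{taylor})
\[
|c_1|=\Big|\sum_jc_j(F-T_0F)(t_j)\Big|\le C\epsilon^\nu\|F\|_\sigma .
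\]
Thus $|g|_u/|g|_z\le C\epsilon^{\nu-m}$, which tends to zero with $\epsilon$.
\end{proof}

In this example the index $g^T\Sigma^{-1}X/|g|_z$ has unit variance and margin tending
to one. Yet its multiple correlation with any $M$ of the predictors, which equals
$|g|_u/|g|_z$, tends to zero. In the other direction, \citet{Shvartsman} showed that
one may take $d_0=2^M$ in Theorem F.

We have not determined the smallest admissible $d$. Integer values of $\nu$ also remain
open, because the embedding in (\ref{taylor}) fails for them.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{prob}]
By (SG) and (LS) the variable $\rho'(f^*(X),Y)$ is subgaussian, and $DR(f^*)=0$. We
use the following consequence of Bernstein's inequality and a net argument
\citep[Chapters 2 and 4]{Vershynin}. Let $W,W'$ be fixed spaces of affine functions
of dimension at most $e$, let $|\psi(X,Y)|\le L$, and let $e+x\le n$. With probability
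at least $1-4\exp(-x)$, all $h\in W$ and $h'\in W'$ of norm one satisfy
\begin{equation}\label{bern}
|DR_n(f^*)h|+|(P_n-E)\psi hh'|\le C\sqrt{(e+x)/n}.
\end{equation}
In each union bound below, $x$ is a sufficiently large multiple of the quantity
indicated, so that the total probability of failure is at most $\delta$.

\emph{Parts 1 and 2.} By (SG) and the Paley--Zygmund inequality,
$P(|h(X)|\ge\|h\|/2)\ge2c_1$ for a constant $c_1>0$. For fixed $z$ with $|z|\le K$, the
sets $\{|h|\ge t\}$ with $h\in V_z$ and $t>0$ form a class of Vapnik--Chervonenkis
dimension at most $CK$. With probability at least $1-2\exp(-x)$ their empirical and
true probabilities therefore differ by at most $C\sqrt{(K+x)/n}$. There are at most
$\exp(K\ell)$ sets $z$. Take $x\asymp K\ell$ and $c_0$ small. Then for all such $z$ and
all $h\in V_z$,
\begin{equation}\label{unif}
P_nh^2\le2\|h\|^2,\qquad P_n\{|h|\ge\|h\|/2\}\ge c_1,\qquad
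|DR_n(f^*)h|\le C\sqrt{c_0}\,\|h\| .
\end{equation}
The first inequality and $\rho''\le L$ prove part 1.

If $f\in V_z$ and $\|f\|\le T$, then $P_n\{|f|>2T/\sqrt{c_1}\}\le c_1/2$ by Markov's
inequality. Consequently, for $h\in V_z$,
\begin{equation}\label{strong}
D^2R_n(f)[h,h]\ge\mu(T)\|h\|^2,\qquad
\mu(T)=\frac{c_1}8\min_{y,\ |t|\le2T/\sqrt{c_1}}\rho''(t,y)>0 .
\end{equation}
The same argument applies to $R$. Put $\mu_1=\mu(L+1)$, which does not depend on
$c_0$. For small $c_0$, (\ref{unif}) and (\ref{strong}) give
$R_n(f^*+h)-R_n(f^*)\ge\mu_1\|h\|/4$ when $\|h\|=1$. By convexity the same holds when
$\|h\|\ge1$. So $R_n$ is strictly convex and coercive on $V_z$, and $\hat f_w$ exists
and is unique for $w\subseteq z$. Since $R_n(\hat f_w)\le L$ and $R_n(f^*)\ge0$, we
have $\|\hat f_w\|\le T:=L+1+4L/\mu_1$. Strong convexity on the ball of radius $T$
proves part 2 with $\mu=\mu(T)$.

Let $\Delta=\hat f_{s^*}-f^*$. Strong convexity and (\ref{bern}) with $W=V_{s^*}$ and
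$x\asymp\ell$ give
\[
\|\Delta\|\le\epsilon:=C\sqrt{(k+\ell)/n},
\]
where we take $C\ge1$. This is the first claim of part 4.

\emph{Parts 3 and 4 in general.} Put $\varphi(t)=\sqrt{1+t^2}-1$. The function
$\varphi^2$ is convex, $\varphi(t)\le\min(t^2,|t|)$, and by (LS)
\begin{equation}\label{rem}
|\rho'(a+t,y)-\rho'(a,y)-\rho''(a,y)t|\le L\min(t^2,|t|)\le C\varphi(t).
\end{equation}
The ball of radius $\epsilon$ in $V_{s^*}$ lies in the convex hull of at most $5^{k+1}$
functions $h$ of norm at most $2\epsilon$. For each of them let
$Z=\varphi(h(X))^2/(8L^2\epsilon^2)$. By (SG), $E\exp(2Z)\le2$ and $EZ^2\le C\epsilon^4$.
Hence $E\exp(Z)\le1+EZ\exp(Z)\le1+C\epsilon^2$, and
\[
P(P_nZ>C'\epsilon^2)\le\exp\{-(C'-C)n\epsilon^2\}.
\]
As $n\epsilon^2\ge k+\ell$, a union bound and convexity give
\begin{equation}\label{phi}
P_n\varphi(\Delta)^2\le C\epsilon^4 .
\end{equation}

Let $H=D^2R(f^*)$, so that $c\|h\|^2\le H[h,h]\le L\|h\|^2$. Let $W\subseteq V_z$ be a
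fixed space of dimension $e$, where $1\le e\le K$. We expand $DR_n(\hat f_{s^*})h$
around $f^*$. The first two terms are bounded by (\ref{bern}) with $x\asymp e\ell$.
The remainder is bounded by (\ref{rem}), (\ref{phi}), (\ref{unif}) and the
Cauchy--Schwarz inequality. For all $h\in W$ of norm one this gives
\begin{equation}\label{expand}
|DR_n(\hat f_{s^*})h-H[\Delta,h]|
\le C\Big(\sqrt{\frac{e\ell}n}+\epsilon\sqrt{\frac{k+e\ell}n}+\epsilon^2\Big)
\le C\lambda\sqrt e .
\end{equation}

First let $W$ be the $H$-orthogonal complement of $V_{s^*}$ in $V_z$. Then
$e=|z\setminus s^*|$, and there are at most $p^e$ such sets $z$, so (\ref{expand}) holds
for all of them at once. The functional $DR_n(\hat f_{s^*})$ vanishes on $V_{s^*}$, the
functional $H[\Delta,\cdot]$ vanishes on $W$, and the $H$-orthogonal projection on $W$
has norm at most $C$. This proves part 3.

Next, for $j\in s^*$ let $h_j\in V_{s^*}$ be such that $H[f,h_j]$ is the $j$th
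coefficient of $f$ for all $f\in V_{s^*}$. Then $\|h_j\|\le C/\zeta_j(s^*)$. Applying
(\ref{expand}) to the span of $h_j$ we get
\[
|\hat\beta_j-\beta_j^*|\le C\lambda/\zeta_j(s^*)\le C\lambda\tau^{-1/2}|\beta_j^*| .
\]

\emph{Parts 3 and 4 under (G).} Now $\lambda^2=\ell/n$. Let $W$ be the ordinary
orthogonal complement of $V_{s^*}$ in $V_z$, of dimension $e$. An orthonormal basis of
$W$, evaluated at $X$, is a standard normal vector independent of $(X_{s^*},Y)$. Given
the sample values of $(X_{s^*},Y)$, the variable $|g^{s^*}|_z^2$ is therefore
distributed as
\[
n^{-1}P_n\rho'(\hat f_{s^*}(X),Y)^2\cdot\chi^2_e .
\]
The sample mean here is at most $C$ by (LS) and (\ref{unif}). The chi-square tail bound
at a level of order $e\ell$ and a union bound over $z$ prove part 3.

Let $U$ be the standardized version of $\beta^{*T}X$. Write
$\Delta=\theta_0+\theta_1U+\Delta_\perp$, where $\Delta_\perp$ lies in the orthogonal
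complement $W_0$ of $1$ and $U$ in $V_{s^*}$. We have
$|\theta_1|\le\epsilon\le C\lambda\sqrt k$. By (\ref{ktau}) the $j$th coefficient of
$\theta_1U$ is therefore at most $C\lambda\tau^{-1/2}|\beta_j^*|$ in absolute value.

If $k=1$, then $\Delta_\perp=0$. Otherwise $W_0$ has dimension $k-1$, the law of the data
is invariant under orthogonal transformations of $W_0$, and the fit is equivariant. So,
given its norm, $\Delta_\perp$ is uniformly distributed on a sphere in $W_0$. By
concentration on the sphere, for all $j\in s^*$ its $j$th coefficient is bounded in
absolute value by
\[
C\epsilon\min\{1,\sqrt{\ell/k}\}/\zeta_j(s^*)\le C\lambda/\zeta_j(s^*)
\le C\lambda\tau^{-1/2}|\beta_j^*| .
\]
This proves part 4.
\end{proof}

\end{document}
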